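# On Approximating Least Risk Solutions of Matroid Problems with Dependent Random Elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stochastic discrete optimization problems whose feasible solutions are the bases of a matroid, for instance the spanning trees of a graph. The costs may be dependent in any way, and their joint distribution is given as a list of $K$ scenarios. For every convex regret function of polynomial growth, we give a randomized polynomial time algorithm that finds a solution whose risk is within a constant factor of the least risk. The factor depends only on the growth exponent. For the remaining convex regret functions no constant factor is possible unless NP = RP. As a consequence, the min-max regret matroid base problem with $K$ scenarios, and in particular the min-max regret spanning tree problem, has a randomized $O(\log^5K\log\log K)$-approximation. The earlier ratios known to us are linear in $K$.

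**AMS Subject Classification:** 90C15, 90C27, 68W25

**Key words:** stochastic discrete optimization, regret, risk, matroid, local search, min-max regret

## 1 Introduction

In a stochastic discrete optimization problem (SDOP), a solution is chosen before the costs of the elements are seen. Its regret is an increasing function of the amount by which its cost exceeds the best cost in hindsight, and its risk is the expected regret. Mandal, Ghosh and Das [14] studied least risk solutions when several elements are random. They showed that replacing the costs by their means works for linear regret and fails for nonlinear regret. For the general case they gave an exponentially long list of candidate solutions, and explored it by local search with independent and with dependent costs. This leaves open whether an efficient method can guarantee low risk when there are many dependent random elements. We settle this question, up to constant factors, for matroids, convex regret functions and explicitly listed distributions.

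The closest algorithmic results concern cost rather than regret. Li and Deshpande [12] approximate the expected utility of the cost when the elements are independent. For nonnegative cost vectors on a matroid, Makarychev and Sviridenko [13] approximate sums of powers of the costs within a constant. The rounding of Chekuri et al. [8] approximates the largest of $K$ such costs within $O(\log K/\log\log K)$. The errors of these methods are proportional to the cost, which may be arbitrarily larger than the regret.

Much less is known about regret. For the min-max regret spanning tree problem with $K$ scenarios, the average scenario gives the ratio $K$ (see Aissi et al. [1]). Aggregating scenarios improves this to $\varepsilon K$ for fixed $\varepsilon$ (Chassein and Goerigk [7]). We know of no earlier sublinear ratio. Kasperski and Zieliński [11] showed that a ratio $O(\log^{1-\varepsilon}N)$, for input size $N$, would give quasi-polynomial algorithms for NP. The version in which one may choose a distribution over solutions is polynomially solvable (Mastin et al. [15]), so the difficulty lies in producing a single solution. Our result gives a polylogarithmic ratio for this problem.

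Our algorithm alternates random exchanges of elements with maximum entropy rounding, a technique used for spanning trees by Asadpour et al. [3]. It is driven by the round-or-cut method of Carr et al. [6]. The new ingredients are a relaxation that limits the damage done by single exchanges, and a recursive schedule under which the losses from all the roundings have a bounded sum.

Section 2 gives the definitions and the known results that we use. Section 3 states the main theorem and proves its converse. Section 4 shows why ordinary local search is not enough, and introduces the relaxation. The algorithm is described in Section 5 and analysed in Section 6. Section 7 concludes.

## 2 Preliminaries

**Definition 1** A *matroid SDOP* consists of a matroid on a ground set $G$ of $n\ge2$ elements, cost vectors (*scenarios*) $c^1,\dots,c^K\in\mathbb Q^G$, and positive rational probabilities $\pi_1,\dots,\pi_K$. The set $\mathbb S$ of feasible solutions is the set of bases.

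We identify bases with their indicator vectors. We write $P$ for their convex hull, $\mathrm{rk}$ for the rank function, and $\pi_{\min}$ for the least probability. Two bases are *neighbours* if they differ by the exchange of one element for another.

**Definition 2** The *gap* of $x\in P$ in scenario $k$ is $\rho_k(x)=c^k\cdot x-\min_{S\in\mathbb S}c^k\cdot S$. A *regret function* is a continuous, strictly increasing function $r$ on $[0,\infty)$ with $r(0)=0$. The *risk* of a base $S$ and the *least risk* are
$$R(S)=\sum_k\pi_k\,r(\rho_k(S)),\qquad R^*=\min_{S\in\mathbb S}R(S).$$

**Definition 3** A regret function has *growth exponent* $p$ if $r(t)/t^p$ is nonincreasing on $(0,\infty)$. It has *polynomial growth* if this holds for some $p$.

We consider convex regret functions; convexity is equivalent to the growth condition (10) of [14]. Both $t^p$ and $(1+t)^p-1$ have growth exponent $p$. The matroid is given by an independence oracle. In algorithms, we assume that $r$ takes rational values at rational points and can be evaluated in polynomial time. We write $\|Z\|_m=(\mathbb E|Z|^m)^{1/m}$.

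For $\omega\in\mathbb R^G$, let $\nu_\omega$ be the distribution on bases with $\nu_\omega(S)\propto e^{-\omega\cdot S}$. We use the following known facts.

**Theorem 1**

*(i) For bases $S,T$ there is a bijection $\iota:S\setminus T\to T\setminus S$ such that $S-e+\iota(e)$ is a base for each $e$.*

*(ii) If $S\sim\nu_\omega$ and $X\subseteq G$, then the probabilities $\Pr(|S\cap X|=i)$ form a log-concave sequence without internal zeros.*

*(iii) One can sample from $\nu_\omega$, within total variation distance $\varepsilon$, in time polynomial in $n$, $\max_e|\omega_e|$ and $\log(1/\varepsilon)$.*

**Proof:** Part (i) is Brualdi's exchange theorem; see Schrijver [17]. Part (ii) is in Brändén and Huh [5]: the basis polynomial is Lorentzian, nonnegative linear substitutions preserve this property, and bivariate Lorentzian polynomials have such coefficient sequences. Part (iii) is due to Anari et al. [2]. ∎

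## 3 General Framework

Our main result is the following.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $r$ be a convex regret function with integer growth exponent $p\ge2$. For every matroid SDOP, a randomized algorithm returns a base $S$ with*
$$R(S)\le (Cp^5\log p)^p\,R^*.$$
*Its expected running time is $p^{O(\log p)}$ times a polynomial in the input size.*

The proof occupies Sections 4 to 6.

**Corollary 1** *For any matroid and $K\ge3$ scenarios, one can find in expected polynomial time a base $S$ with*
$$\max_k\rho_k(S)\le O(\log^5K\log\log K)\cdot\min_{T\in\mathbb S}\max_k\rho_k(T).$$

**Proof:** Take $\pi_k=1/K$, $p=\lceil\log_2K\rceil$ and $r(t)=t^p$. Every base satisfies $R(S)^{1/p}\le\max_k\rho_k(S)\le2R(S)^{1/p}$, and $p^{O(\log p)}=K^{O(1)}$. ∎

The growth assumption in Theorem 2 cannot be weakened.

**Theorem 3** *Let $r$ be a convex regret function without polynomial growth. Unless NP = RP, no randomized polynomial time algorithm approximates the least risk spanning tree within a constant factor.*

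**Proof:** Suppose that $r(3t)\le C_0r(2t)$ for all $t$. Convexity then gives $t\,r'_+(t)\le2C_0r(t)$, so $r$ has growth exponent $2C_0$. Hence $r(3t)/r(2t)$ is unbounded. Given a proposed factor $C_1$, fix a rational $t$ with $r(3t)>10C_1r(2t)$.

Consider formulas with three distinct variables in each clause. By Håstad [10], it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a tenth of the clauses. Form a path with one pair of parallel edges for each variable, so that spanning trees correspond to assignments. A scenario is a uniformly chosen clause. It gives cost $t$ to the three edges that falsify its literals, and cost zero to the others.

The gap of a tree is $t$ times the number of false literals in the clause. So $R^*\le r(2t)$ in the first case, and $R^*\ge r(3t)/10>C_1r(2t)$ in the second. A $C_1$-approximation would distinguish the two. ∎

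We now make some preparations for Theorem 2. By rescaling the costs and the argument of $r$, we may assume that all costs are integers. Let $\Delta\ge1$ bound the difference between any two costs in the same scenario, so that all gaps are at most $n\Delta$. If $R^*=0$, a base of least expected cost is optimal. We therefore assume $R^*>0$, which implies
$$R^*\ge\pi_{\min}r(1).\tag{1}$$

For a cost vector $c$, let $G_t=\{e:c_e\le t\}$. The *profile* of $x\in P$ is the function
$$s_x(t)=\mathrm{rk}(G_t)-\sum_{e\in G_t}x_e\ \ge 0.$$
It is affine in $x$, and it is integer valued when $x$ is a base. All points of $P$ have the same coordinate sum, so $c\cdot(x-x')=\int(s_x-s_{x'})\,dt$. A greedy base has zero profile. Thus the gap of $x$ is
$$\rho(x)=\int s_x(t)\,dt.\tag{2}$$
For integer costs this equals $\sum_{t\in\mathbb Z}s_x(t)$. We call the integers $t$ *levels*. Profiles are bounded by $n$ and vanish outside a fixed set of at most $\Delta$ levels.

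Next we split $r$ into simple pieces. Put $m=p+1\ge3$, and let $\mathcal A$ consist of the powers of two $1,2,4,\dots$ that do not exceed $n\Delta$. For $a\in\mathcal A$ let
$$r_a(t)=\min\{t,\ t^m/a^{m-1}\}.$$
Note that $r_a(t)/t$ is nondecreasing and $r_a(t)/t^m$ is nonincreasing. The function $\kappa(t)=r(t)/t$ is also nondecreasing. Put $\gamma_1=\kappa(1)$, and $\gamma_a=\kappa(a)-\kappa(a/2)\ge0$ for $a>1$.

**Lemma 1** *The function $\tilde r=\sum_{a\in\mathcal A}\gamma_ar_a$ satisfies $2^{-p}r(t)\le\tilde r(t)\le3r(t)$ for all integers $0\le t\le n\Delta$.*

**Proof:** Let $t\ge1$, and let $b$ be the largest member of $\mathcal A$ with $b\le t$. The terms with $a\le t$ sum to $t\kappa(b)$. Since $b>t/2$, this lies between $2^{1-p}r(t)$ and $r(t)$. For $a>t$ we have $\gamma_a\le\kappa(a)\le(a/t)^{p-1}\kappa(t)$, and so $\gamma_ar_a(t)\le r(t)\,t/a$. These terms sum to at most $2r(t)$. ∎

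## 4 Exchanges in Balanced and General Matroid SDOPs

When all elements are random, the local search of [14] moves between neighbouring bases.

**Remark 1** Suppose that all sets of a given size are feasible, as in the balanced problems of [14], and let $r(t)=t^p$. An argument familiar from load balancing (see Awerbuch et al. [4]) shows that local optima are then good.

Let $S$ be a local optimum of $R$ and $T$ a global one, and pair the elements of $S\setminus T$ with those of $T\setminus S$. In a fixed scenario, let $z\ge0$ be the gap after making all the paired exchanges that lower the cost. By convexity, the changes of regret caused by the individual paired exchanges sum to at most
$$r(z)+r(\rho(S)+\rho(T)-z)-2r(\rho(S))\le r(\rho(S)+\rho(T))-2r(\rho(S)).$$
The expectation of this sum is nonnegative. Minkowski's inequality gives $R(S)\le(2^{1/p}-1)^{-p}R^*$.

For general matroids there is no such bound.

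**Example 1** Let $N\ge4$ be even. Over $GF(2)$, take the unit vectors $e_1,\dots,e_N$ and the vectors $e_i'=e_i+\mathbf 1$. Both $S=\{e_i\}$ and $T=\{e_i'\}$ are bases. Let the $\xi_i$ be independent and uniform on $\{0,1\}$. Give $e'_i$ the cost $\xi_i$ and $e_i$ the cost $\xi_i+\varepsilon$, where $\varepsilon=1/(4\sqrt N)$. Let $r(t)=t^2$.

A base contains at most one complete pair $\{e_i,e_i'\}$, so its cost is at least $\sum_i\xi_i-1$. Hence $\rho(T)\le1$ and $\rho(S)=\rho(T)+N\varepsilon$.

The neighbours of $S$ are the sets $S-e_i+e_j'$ with $i\ne j$. Since $\rho(S)$ is symmetric in the $\xi$'s, each such exchange changes the risk by
$$\tfrac12+\varepsilon^2-2\varepsilon\,\mathbb E\rho(S)\ \ge\ \tfrac12-2\varepsilon-2N\varepsilon^2>0.$$
So $S$ is a strict local optimum with $R(S)\ge N/16$, whereas $R(T)\le1$.

One effect of an exchange can nevertheless be controlled in every matroid. For neighbours $S,S'$, let $D_k(S,S')$ be the number of levels at which, in scenario $k$, we have $s_S(t)=0$ and $s_{S'}(t)=1$.

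For $R_0>0$, let $L(R_0)$ be the polyhedron of all $y\in\mathbb R^G$ and $v=(v_{ka})_{k\le K,\,a\in\mathcal A}$ that satisfy the following conditions.

**(C1)** $y\in P$ and $\sum_k\pi_k\sum_a\gamma_av_{ka}\le R_0$.

**(C2)** For all $k$ and all $a,b\in\mathcal A$,
$$v_{ka}\ge\pi_{\min}r_a(1),\qquad v_{ka}\ge\frac{r_a(b)}b\,(\rho_k(y)-b+1).$$

**(C3)** For every base $S$ there are weights $w(S')\ge0$ on its neighbours such that
$$\sum_{S'}w(S')(S'-S)=y-S,\qquad \sum_{S'}w(S')\,r_a(D_k(S,S'))\le v_{ka}\quad\text{for all }k,a.$$

Summing the first equation in (C3) over the coordinates outside $S$ shows that $\sum w(S')\le n$.

**Lemma 2** *If $R_0\ge6R^*$, then $L(R_0)$ is nonempty. Further, (C1) and (C2) imply*
$$r_a(\rho_k(y))\le4^mv_{ka}.\tag{3}$$

**Proof:** Let $T$ be a least risk base. Take $y=T$ and $v_{ka}=r_a(\rho_k(T))+\pi_{\min}r_a(1)$. Lemma 1 and (1) give (C1). The second inequality in (C2) is trivial if $\rho_k(T)\le b-1$. Otherwise it follows from the monotonicity of $r_a(t)/t$.

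For (C3), give weight one to the neighbours $S_e=S-e+\iota(e)$ of Theorem 1(i). Then $\sum_e(S_e-S)=T-S$. At every level with $s_S(t)=0$ it follows that $\sum_es_{S_e}(t)=s_T(t)$. Thus $\sum_eD_k(S,S_e)\le\rho_k(T)$. Since $r_a(t)/t$ is nondecreasing, $\sum_er_a(D_k(S,S_e))\le r_a(\rho_k(T))$.

For (3), write $\rho=\rho_k(y)$. If $\rho\le2$, the choice $b=1$ gives $v_{ka}\ge r_a(1)\rho\ge2^{1-m}r_a(\rho)$. Otherwise choose $b\in(\rho/4,\rho/2]$, which gives $v_{ka}\ge r_a(b)\ge4^{-m}r_a(\rho)$. ∎

## 5 Description of the Algorithm

### 5.1 Maximum entropy rounding

For $x\in P$, let $\mu_x$ be the distribution on bases that has the largest entropy among those with mean $x$. The first assertion of the next lemma is of a standard kind (compare Straszak and Vishnoi [18]).

**Lemma 3** *One can sample from $\mu_x$, within total variation distance $\varepsilon$, in time polynomial in $n$, $1/\varepsilon$ and the size of $x$. If $S\sim\mu_x$, then in every scenario and at every level*
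$$\|s_S(t)\|_m\le(m-1)(s_x(t)+1).\tag{4}$$

**Proof:** Let $\rho_\omega$ denote the gap under the cost vector $\omega$. Consider the convex function
$$F(\omega)=\ln\sum_Se^{-\omega\cdot S}+\omega\cdot x=\ln\sum_Se^{-\rho_\omega(S)}+\rho_\omega(x).$$
By convex duality, $\inf F$ is the entropy of $\mu_x$. Therefore
$$\mathrm{KL}(\mu_x\,\|\,\nu_\omega)=F(\omega)-\inf F.\tag{5}$$

Put $M=\lceil n+2\ln(1/\varepsilon)\rceil$. Sort the coordinates of $\omega$, and reduce to $M$ every difference between consecutive coordinates that exceeds $M$. By (2), $\rho_\omega(x)$ does not increase. Each term $e^{-\rho_\omega(S)}$ is either unchanged or ends up at most $e^{-M}$, and the sum of these terms is at least one. So $F$ increases by at most $2^ne^{-M}\le\varepsilon^2$. Since $F$ is unchanged by adding a constant to all coordinates, the box $[0,nM]^G$ contains a point within $\varepsilon^2$ of the infimum.

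For $S\sim\nu_\omega$, the vector $x-S$ is an unbiased estimate of $\nabla F(\omega)$, of length at most $\sqrt n$. In polynomially many steps, projected stochastic gradient descent [16] yields a random $\omega$ in the box with $\mathbb EF(\omega)\le\inf F+2\varepsilon^2$. By (5) and Pinsker's inequality, a sample from $\nu_\omega$ has distribution within $\varepsilon$ of $\mu_x$. Drawing all samples by Theorem 1(iii) adds an arbitrarily small error.

By (5), $\mu_x$ is a limit of distributions $\nu_\omega$. Theorem 1(ii) then shows that $\xi=s_S(t)$ is log-concave, without internal zeros, on the nonnegative integers. Its mean is $z=s_x(t)$, and we may assume $z>0$.

Let $\xi'$ be geometric on $\{0,1,\dots\}$ with mean $z$. The integers $i$ with $\Pr(\xi=i)>\Pr(\xi'=i)$ form an interval. Subtract from $i^m$ an affine function, chosen so that the difference is nonpositive on this interval and nonnegative elsewhere. Since the means agree, it follows that $\mathbb E\xi^m\le\mathbb E\xi'^m$.

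Finally, $\xi'$ is distributed as $\lfloor Z/\ln(1+1/z)\rfloor\le(z+1)Z$, where $Z$ is standard exponential. We have $\|Z\|_m=(m!)^{1/m}\le(m+1)/2\le m-1$. ∎

### 5.2 The rounding procedure

Put
$$q=(15m)^3,\qquad d=\Big\lceil\frac{\ln n}{\ln(72m)}\Big\rceil,\qquad \eta=\frac1{nd},\qquad J=\big\lceil\log_2\big(2n(1+\Delta/\pi_{\min})^m\big)\big\rceil.$$
Let $d'$ be the least integer for which $\tau=2^{d'}/d$ is at least $\ln(16m)$. Then $1<\tau<2\ln(16m)$.

Fix $(y,v)$ satisfying (C1) and (C2). We use two operations.

**Exchange step.** At a base $S$, solve the linear system (C3) for this $S$ by a fixed deterministic rule. If it has no solution, return the failure symbol $\bot$. Otherwise go to each neighbour $S'$ with probability $\eta w(S')$, and stay at $S$ with the remaining probability.

**Mixing step.** Given bases $S_1,\dots,S_q$, return a sample from $\mu_x$, where $x=(S_1+\dots+S_q)/q$.

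An operation that receives $\bot$ returns $\bot$. We assign to $\bot$ the zero profile, and hence gap zero, in every scenario.

A *move* is a random transformation of a base built from these operations, and each move has a *duration*.

- An exchange step is a move of duration $\eta$.
- Moves performed in succession form a move, and their durations add. We write $\mathcal M^2$ for $\mathcal M$ performed twice.
- The move $\mathrm{Mix}(\mathcal M)$ runs $q$ independent copies of $\mathcal M$ from the same base, and applies a mixing step to the results. It has the same duration as $\mathcal M$.

**Procedure Round**

*Step 0 (Exchange):* Let $\mathcal M_0$ consist of $n$ successive exchange steps. Its duration is $1/d$.

*Step 1 (Mix):* For $1\le i\le d$, let $\mathcal M_i=\mathrm{Mix}(\mathcal M_{i-1})$.

*Step 2 (Double and mix):* For $d<i\le d+d'$, let $\mathcal M_i=\mathrm{Mix}(\mathcal M_{i-1}^2)$. The last of these moves has duration $\tau$.

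*Step 3 (Iterate):* Start at any base, perform $\mathcal M_{d+d'}$ a total of $2J$ times, and output the result. ◇

The procedure makes $2Jnq^d(2q)^{d'}$ exchange steps and at most as many mixing steps. Here $q^d\le qn^3$, and
$$(2q)^{d'}=(\tau d)^{\log_2(2q)}=\exp\big(O(\log^2m+(\log\log3n)^2)\big)\le p^{O(\log p)}n^{O(1)}.$$

**Theorem 4** *Let $\Gamma=1980\,m^2q\tau=O(p^5\log p)$. If $(y,v)$ satisfies (C1) and (C2), then the output $B$ of Round, which may be $\bot$, satisfies*
$$\mathbb E\,r_a(\rho_k(B))\le(19\Gamma)^m\,v_{ka}\qquad\text{for all }k,a.$$

We prove this in Section 6. We first show how it implies the main theorem.

**Proof of Theorem 2:** Fix $R_0$. We describe a subroutine which, given $(y,v)$, either separates this point from $L(R_0)$ or returns a base of risk at most $2^{p+2}(19\Gamma)^mR_0$.

First test (C1) and (C2); separation over $P$ takes polynomial time [17]. If both hold, run Round. By Theorem 4, Lemma 1 and (C1),
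$$\mathbb ER(B)\le2^p(19\Gamma)^mR_0,$$
where $R(\bot)=0$. With probability at least $3/4$, the output is therefore either $\bot$ or a base with the required risk. By Lemma 3, the whole procedure can be simulated within total variation distance $1/4$. Repeat it until one of these two outcomes occurs. This takes at most two trials in expectation.

If the outcome is $\bot$, we have found a base at which the system (C3) is infeasible. A basic Farkas certificate gives an inequality that is valid for $L(R_0)$ and violated by $(y,v)$. Its size is polynomial in $p$ and the input size, because $(y,v)$ occurs only on the right-hand side of the system.

Use this subroutine as the separation oracle in the ellipsoid method [9], and stop as soon as a base is returned. At a point of $L(R_0)$ the subroutine must return a base. So after polynomially many calls we either have a base or know that $L(R_0)$ is empty.

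Start with $R_0=\pi_{\min}r(1)$, and double $R_0$ until a base is returned. By (1) and Lemma 2, this happens with $R_0\le12R^*$. The base has risk at most $48\cdot2^p(19\Gamma)^{p+1}R^*$. Since $\Gamma^{1/p}$ is bounded by an absolute constant, this is at most $(Cp^5\log p)^pR^*$. ∎

## 6 Analysis of the Rounding Procedure

A gap is large only if the profile is wide or tall. Exchange steps keep the profile narrow but may make it tall. Mixing steps control its height but may make it wide. The key point is that mixing copies of a move of duration $\theta$, all started from the same base, costs only an amount proportional to $\theta^2$ in our measure of width. The relative losses over the whole recursion therefore have a bounded sum.

Fix a scenario $k$ and a value $a\in\mathcal A$. Write $\rho$, $D$, $v$ for $\rho_k$, $D_k$, $v_{ka}$, and put $\sigma=s_y$. For a nonnegative function $f$ on the levels, let
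$$\langle f\rangle=\sum_tf(t),\qquad \ell(f)=\#\{t:f(t)>0\}.$$

An exchange step from $S$ to $S'$ satisfies
$$\mathbb Es_{S'}\le(1-\eta)s_S+\eta\sigma,\tag{6}$$
with equality unless it fails. The expected profile after a mixing step is at most the average of the input profiles. For a move of duration $\theta$, put $\alpha=(1-\eta)^{\theta/\eta}$, so that $1-\theta\le\alpha\le e^{-\theta}$. By induction, such a move satisfies
$$\mathbb Es_{S'}\le\alpha s_S+(1-\alpha)\sigma.\tag{7}$$

Suppose first that $\rho(y)>a$. Then (7) and (3) give
$$\mathbb Er_a(\rho(B))\le\mathbb E\rho(B)\le1+\rho(y)\le2r_a(\rho(y))\le2\cdot4^mv,$$
which proves Theorem 4 in this case.

From now on assume $\rho(y)\le a$, and put $u=9(a^{m-1}v)^{1/m}$. By (3) and (C2),
$$\langle\sigma\rangle=\rho(y)\le4u/9,\qquad u\ge\pi_{\min}.\tag{8}$$

### 6.1 Separating the effect of large exchanges

Let $H=\{t:\sigma(t)>1/2\}$, so that $\#H\le2\rho(y)$. For the analysis only, we attach to each base $S$ in the computation an integer valued function $f$ with $0\le f\le s_S$ and $f=s_S$ on $H$. The remainder $s_S-f$ records the effect of exchanges with $D>a$.

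The initial base has $f=s_S$, and $\bot$ has $f=0$. Let $[z]=\lfloor z+U\rfloor$, where $U$ is uniform on $[0,1)$ and is drawn afresh at each step. Thus $\mathbb E[z]=z$. The function $f'$ attached to the result $S'$ of a step is defined as follows.

- In an exchange step from $(S,f)$, put $f'=[s_{S'}f/s_S]$ at the levels where $s_S>0$. At any other level $t$, put $f'(t)=s_{S'}(t)$ if $D(S,S')\le a$ or $t\in H$, and put $f'(t)=0$ otherwise. Here $D=0$ if the step stays at $S$ or fails.
- In a mixing step, let $\bar s$ and $\bar f$ be the averages of the input profiles and of their attached functions. Put $f'=[s_{S'}\bar f/\bar s]$ where $\bar s>0$, and $f'=0$ elsewhere.

Every move is now a Markov kernel on the finite set of *states* $(S,f)$.

**Lemma 4**

*(i) Every move satisfies $\mathbb Ef'\le\alpha f+(1-\alpha)\sigma$.*

*(ii) In an exchange step, $f'1_{\{f=0\}}$ takes only the values $0$ and $1$. Its sum $D'$ satisfies $\mathbb ED'^j\le\eta u^j$ for $1\le j\le m$.*

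*(iii) Given the inputs of a mixing step, $\mathbb Ef'\le\bar f$ and $\|\langle f'\rangle\|_m\le m(\langle\bar f\rangle+\ell(\bar f))$.*

*(iv) Every state $(S,f)$ in the computation satisfies $\mathbb E\langle s_S-f\rangle\le2v$.*

**Proof:** A step that fails has $s_{S'}=f'=0$, and the bounds for that step are trivial.

For (iii), the bound on the mean follows from $\mathbb Es_{S'}=\bar s$. Where $\bar f=0$ we have $f'=0$. Elsewhere (4) gives
$$\|f'(t)\|_m\le\frac{\bar f(t)}{\bar s(t)}(m-1)(\bar s(t)+1)+1\le m(\bar f(t)+1).$$
Now sum over the levels using Minkowski's inequality.

Part (i) holds for an exchange step by (6) and $f\le s_S$. It extends to all moves by induction, using (iii).

For (ii), note that $f'=0$ wherever $f=0<s_S$, and that an exchange changes a profile by at most one. Hence $D'\le D$, and $D'\le\#H$ if $D>a$. By (6), $\mathbb ED\le\eta\rho(y)\le\eta u$. By (C3) and (8),
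$$\mathbb ED'^m\le\mathbb E(D^m;D\le a)+(2\rho(y))^{m-1}\mathbb ED\le\eta(u/9)^m+\eta(8u/9)^m\le\eta u^m.$$
Hölder's inequality gives the intermediate moments.

For (iv), consider an exchange step and a level with $s_S>0$. There
$$\mathbb E(s_{S'}-f')\le(s_S-f)(1-\eta+\eta\sigma/s_S)\le(1-\eta/2)(s_S-f),$$
since $s_S=f$ on $H$ and $\sigma/s_S\le1/2$ off $H$. The other levels contribute at most $\mathbb E(D;D>a)\le\eta v$ in total. So an exchange step preserves the bound $\mathbb E\langle s_S-f\rangle\le2v$. A mixing step also preserves it, because $\mathbb E(s_{S'}-f')\le\bar s-\bar f$ given the inputs. Initially $s_S-f=0$. ∎

### 6.2 The width of the profile

Put
$$\beta=60\,mq\tau u,\qquad\lambda=\frac{mu}\beta=\frac1{60q\tau},\qquad\phi(z)=\Big(1+\frac z\beta\Big)^m-1,\qquad\psi(z)=\phi(z)-\frac{mz}\beta.$$
For $z,z'\ge0$ we have
$$\psi(z+z')\le\psi(z)+\psi(z')+\phi(z)\phi(z'),\qquad\psi'(z)\le\frac m\beta\phi(z).\tag{9}$$
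The first inequality is equivalent to $1+\phi(z+z')\le(1+\phi(z))(1+\phi(z'))$.

For a nonnegative function $f$ on the levels, define
$$\Psi(f)=\int_0^\infty\psi(\#\{f>z\})\,dz,\qquad\Phi(f)=\int_0^\infty\phi(\#\{f>z\})\,dz=\Psi(f)+\frac m\beta\langle f\rangle.$$
These are Lovász extensions. The polynomials $\phi$ and $\psi$ have nonnegative coefficients, and
$$\int_0^\infty(\#\{f>z\})^j\,dz=\sum_{t_1,\dots,t_j}\min\{f(t_1),\dots,f(t_j)\}.$$
So $\Phi$ and $\Psi$ are monotone, concave and positively homogeneous. If $f$ is integer valued, then $\phi(\ell(f))\le\Phi(f)$.

**Lemma 5** *If $f_1,f_2\ge0$ are integer valued, then $1+\Phi(f_1+f_2)\le(1+\Phi(f_1))(1+\Phi(f_2))$.*

**Proof:** Let $x_i$, $x_i'$ and $z_i$ count the levels at which $f_1$, $f_2$ and $f_1+f_2$, respectively, are at least $i$. For every $j$,
$$\sum_{i\le j}z_i=\langle\min(f_1+f_2,j)\rangle\le\sum_{i\le j}(x_i+x_i'),$$
with equality for large $j$. So $(z_i)$ is majorized by $(x_i+x_i')$. Since $\phi$ is convex, (9) gives
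$$\Phi(f_1+f_2)\le\sum_i\phi(x_i+x_i')\le\Phi(f_1)+\Phi(f_2)+\sum_i\phi(x_i)\phi(x_i').$$
The last sum is at most $\Phi(f_1)\Phi(f_2)$. ∎

For a move of duration $\theta$, define
$$h=\max_{(S,f)}\mathbb E\Psi(f'1_{\{f=0\}}),\qquad g=h+\lambda\theta,$$
where the maximum is over all starting states. By Lemma 4(i) and (8),
$$\mathbb E\Phi(f'1_{\{f=0\}})\le g.\tag{10}$$

**Lemma 6** *For every move, every starting state $(S,f)$ and every set $I$ of levels,*
$$\mathbb E\Psi(f'1_I)\le\alpha\Psi(f1_I)+h+g\,\Phi(f1_I).$$

**Proof:** Let $O=\{t\in I:f(t)>0\}$, $N=I\setminus O$ and $l=\#O$. The sets $O$ and $N$ are disjoint, so (9) gives
$$\Psi(f'1_I)\le\Psi(f'1_O)+\Psi(f'1_N)+\phi(l)\Phi(f'1_N).$$

Among functions supported on $O$, increasing a function raises $\Psi$ by at most $\psi'(l)$ times the increase of its sum. By concavity, Lemma 4(i) and (9),
$$\mathbb E\Psi(f'1_O)\le\Psi(\alpha f1_O+\theta\sigma1_O)\le\alpha\Psi(f1_I)+\phi(l)\frac{m\theta}\beta\langle\sigma1_O\rangle.$$

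Since $f=0$ on $N$, we also have
$$\mathbb E\Psi(f'1_N)\le h,\qquad\mathbb E\Phi(f'1_N)\le h+\frac{m\theta}\beta\langle\sigma1_N\rangle.$$
Combine these bounds, using $\langle\sigma\rangle\le u$ and $\phi(l)\le\Phi(f1_I)$. ∎

**Lemma 7** *Each move $\mathcal M_i$, and each square $\mathcal M_i^2$ used in Step 2, satisfies $qg\le1/10$.*

**Proof:** We follow $g$ through the three ways of forming a move.

*Exchange.* By Lemma 4(ii), an exchange step has $h\le\eta\psi(u)$. Thus $g\le\eta\phi(u)\le\eta(e^\lambda-1)\le2\lambda\eta$.

*Succession.* Let a move with parameters $h_1,g_1$ be followed by one with parameters $h_2,g_2$. Apply Lemma 6 to the second move, taking for $I$ the zero set of the initial function. By (10), the combined move has $h\le h_1+h_2+g_1g_2$. That is,
$$1+g\le(1+g_1)(1+g_2).\tag{11}$$

*Mixing.* Let $\mathcal M$ have $qg\le1$. Let $f_1,\dots,f_q$ be the results of its independent copies started from $(S,f)$, and let $I=\{f=0\}$. By concavity, homogeneity and Lemma 4(iii), the result $f'$ of $\mathrm{Mix}(\mathcal M)$ satisfies
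$$\mathbb E\Psi(f'1_I)\le\frac1q\,\mathbb E\Psi\Big(\sum_if_i1_I\Big).$$
Let $z=\mathbb E\Phi(f_11_I)\le g$. Lemma 5 and independence give $\mathbb E\Phi(\sum_if_i1_I)\le(1+z)^q-1\le qz+q^2g^2$. Subtracting the linear part of $\Phi$ leaves $\mathbb E\Psi(\sum_if_i1_I)\le qh+q^2g^2$. Therefore
$$g(\mathrm{Mix}(\mathcal M))\le g+qg^2.\tag{12}$$

We now show by induction that all the moves in the lemma have $g\le6\lambda\theta$. This implies $qg\le6q\lambda\tau=1/10$.

Let $\theta_i$ be the duration of $\mathcal M_i$. By (11), $g(\mathcal M_0)\le e^{2\lambda\theta_0}-1\le3\lambda\theta_0$. Squaring a move multiplies $g/\theta$ by at most $1+g/2$, and mixing multiplies it by at most $1+qg$. Under the induction hypothesis, the passage from $\mathcal M_{i-1}$ to $\mathcal M_i$ thus multiplies $g/\theta$ by at most $\exp(12q\lambda\theta_i)$.

Since $\sum_{i\ge1}\theta_i\le1+2\tau\le3\tau$, the product of all these factors is at most $e^{36q\lambda\tau}=e^{0.6}<2$. This completes the induction. ∎

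Consider again $q$ independent copies of one of these moves, started from $(S,f)$. Let $N_i$ count the levels with $f=0<f_i$. By (9), (10) and Lemma 7,
$$\mathbb E\phi\Big(\sum_iN_i\Big)\le(1+g)^q-1\le1.$$
Since $\phi(z)\ge(z/\beta)^m$, we obtain
$$\|\ell(f_1)\|_m\le\|\ell(\bar f)\|_m\le\ell(f)+\beta.\tag{13}$$

### 6.3 The sum of the profile

For each move in Lemma 7, let $\Lambda$ be the least number such that, from every state $(S,f)$,
$$\|\langle f'\rangle\|_m\le\Lambda\,\big(\alpha\langle f\rangle+\ell(f)+\beta\big).\tag{14}$$

**Lemma 8** *The move $\mathcal M_{d+d'}$ has $\Lambda\le8m$.*

**Proof:** Since $\langle f'\rangle\le n\ell(f')$, inequality (13) gives $\Lambda(\mathcal M_0)\le n$.

Next consider $\mathcal M^2$, where $\mathcal M$ has constant $\Lambda$. Apply (14) to the second move conditionally on the first. Then apply (14) and (13) to the first. The final function $f''$ satisfies
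$$\|\langle f''\rangle\|_m\le\Lambda\Big(\alpha\Lambda\big(\alpha\langle f\rangle+\ell(f)+\beta\big)+\ell(f)+2\beta\Big).$$
Hence
$$\Lambda(\mathcal M^2)\le\Lambda^2+2\Lambda.\tag{15}$$

For mixing we need a form of Rosenthal's inequality. Let $Z_1,\dots,Z_q\ge0$ be independent and identically distributed, with sum $Z$. For each $i$, either $Z\le mZ_i$ or $Z\le\frac m{m-1}(Z-Z_i)$. Thus
$$\mathbb EZ^m=\sum_i\mathbb E(Z_iZ^{m-1})\le e\,(\mathbb EZ)\,\|Z\|_m^{m-1}+m^{m-1}q\,\mathbb EZ_1^m.$$
One of the two terms on the right is at least half of the left side. Therefore
$$\|Z/q\|_m\le6\,\mathbb EZ_1+mq^{1/m-1}\|Z_1\|_m.$$

Apply this to $Z_i=\langle f_i\rangle$, and put $W=\alpha\langle f\rangle+\ell(f)+\beta$. We have $\mathbb EZ_1\le W$ by Lemma 4(i), and $\|Z_1\|_m\le\Lambda W$. Lemma 4(iii) and (13) now give
$$\Lambda(\mathrm{Mix}(\mathcal M))\le7m+m^2q^{1/m-1}\Lambda\le7m+\frac{\Lambda}{72m}.\tag{16}$$
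The last step uses $q^{1/m}\le45$, which holds for $m\ge3$.

Since $(72m)^d\ge n$, repeated use of (16) gives
$$\Lambda(\mathcal M_d)\le\frac{7m}{1-1/(72m)}+1\le8m.$$
If $\Lambda(\mathcal M)\le8m$, then (15) gives $\Lambda(\mathcal M^2)\le72m^2$, and (16) gives $\Lambda(\mathrm{Mix}(\mathcal M^2))\le8m$. So the bound persists throughout Step 2. ∎

**Proof of Theorem 4:** It remains to treat the case $\rho(y)\le a$. Let $f^{(i)}$ be the attached function after $i$ iterations of Step 3. The move $\mathcal M_{d+d'}$ has $\alpha\le1/(16m)$ and $g\le1/10$.

Apply Lemma 6 with $I$ the set of all levels, and add the linear part of $\Phi$ using Lemma 4(i). This gives
$$\mathbb E\Phi(f^{(i+1)})\le(\alpha+g)\,\mathbb E\Phi(f^{(i)})+g\le\tfrac12\mathbb E\Phi(f^{(i)})+\tfrac1{10}.$$
By (8), $\Phi(f^{(0)})\le n\phi(\Delta)\le2^{J-1}$. For all $i\ge J$ we therefore have $\mathbb E\Phi(f^{(i)})\le1$, and so $\|\ell(f^{(i)})\|_m\le\beta$. In particular $\|\langle f^{(J)}\rangle\|_m\le n\beta$.

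For $i\ge J$, Lemma 8 gives
$$\|\langle f^{(i+1)}\rangle\|_m\le\tfrac12\|\langle f^{(i)}\rangle\|_m+16m\beta.$$
Since $2^J\ge n$, the final function $f=f^{(2J)}$ satisfies $\|\langle f\rangle\|_m\le33m\beta=\Gamma u$.

Finally, $\rho(B)=\langle f\rangle+\langle s_B-f\rangle$. For $z,z'\ge0$ we have
$$r_a(z+z')\le r_a(2z)+r_a(2z')\le\frac{(2z)^m}{a^{m-1}}+2z'.$$
By Lemma 4(iv) and the definition of $u$,
$$\mathbb Er_a(\rho(B))\le\frac{(2\Gamma u)^m}{a^{m-1}}+4v=(18\Gamma)^mv+4v\le(19\Gamma)^mv.\qquad∎$$

## 7 Summary and Concluding Remarks

We have studied matroid SDOPs with convex regret functions and explicitly listed joint distributions. Unless NP = RP, the least risk can be approximated within a constant factor exactly when the regret function has polynomial growth. The factor does not depend on the number of random elements, the number of scenarios, or the dependence among the costs. Ordinary local search gives such a guarantee for balanced problems with power regret, but not for general matroids. Our algorithm also approximates min-max regret matroid problems within a polylogarithmic factor.

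The constants in the algorithm are large, and we make no claim about its practical performance. The lower bound of [11] shows that the ratio in Corollary 1 cannot be reduced to $O(\log^{1-\varepsilon}K)$ unless NP has quasi-polynomial algorithms. The best power of $\log K$ remains to be determined. Our results do not cover distributions that are available only through sampling, or feasible sets that are not matroids, such as the knapsack problems tested in [14].
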